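# Linear Transformers with Momentum are Empirical Bayes Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal linear attention layer has four scalar weights. One of them writes label information into the features, and it has been interpreted as a momentum term that helps with unknown noise. We ask what this recursion converges to. Ordinary momentum would leave least squares as the limit. We prove that this term changes the limit to ridge regression, with a penalty equal to the Fay–Herriot estimate of the noise variance, multiplied by an explicit Lorentz factor. The cause is a conserved indefinite quadratic form, which lets us solve the continuous-depth dynamics in closed form for a three-parameter family of weights. We also give dimension-free error bounds for finitely many layers. As a consequence, one repeated layer with two nonzero weights adapts to a continuum of noise levels on arbitrary designs whose effective dimension is at most a fixed fraction of the context length. With small steps and the Lorentz factor divided out, its excess loss has the optimal order on each such design.

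## 1 Introduction

Linear transformers trained on regression problems can often be read as optimization algorithms. When the noise level is fixed, they perform variants of preconditioned gradient descent such as GD++ (von Oswald et al., 2023; Ahn et al., 2023).

Vladymyrov et al. (2024) found a richer algorithm when the noise level changes between sequences. Their diagonal models were competitive with ridge regression equipped with a tuned variance estimator. They traced this to a rescaling weight $\omega_{yy}$ and a momentum-like weight $\omega_{xy}$. An approximate two-layer calculation suggested that $\omega_{xy}$ shortens the gradient step on noisy data, much like early stopping.

That analysis describes the steps of the algorithm but leaves its destination open. *If the momentum layer is repeated, which estimator does it compute?*

We show that it computes a classical one. Let $\omega_{yx},\omega_{xy}<0$ be the only nonzero weights, and let $k=\omega_{yx}/\omega_{xy}$. In the limit of small steps, the network minimizes

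$$\frac{\|y-Xw\|^2}{k-\|w\|^2}\qquad\text{over }\|w\|^2<k .$$

The minimizer $\hat w$ is a ridge solution, and its penalty $\hat\theta$ is the minimum value. On noisy data this penalty solves

$$y^\top(XX^\top+\hat\theta I)^{-1}y=k .$$

When $k$ is the context length, this is the empirical Bayes equation of Fay and Herriot (1979). The prediction converges to $\gamma\langle\hat w,x_t\rangle$, where $\gamma=(1-\|\hat w\|^2/k)^{-1/2}$. Thus one recursion estimates the noise and solves the regression, with no matrix inversion, MLP or extra memory.

We first solve the continuous-depth dynamics (Theorem 4.1). We then prove error bounds for actual layers (Theorems 5.1 and 5.2), and derive finite-sample guarantees with a matching lower bound (Theorem 5.3 and Proposition 5.4).

For example, take $n$ Gaussian examples in dimension $d\le\sqrt n$, with an unknown noise variance of order at most $n$. Then $O(\log n)$ copies of one layer have excess loss $O(d/n)$ with any fixed confidence. No estimator has a better worst-case order, and GD++ has worst-case expected excess loss $\Omega(d)$ at every depth.

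## 2 Preliminaries

### 2.1 Diagonal linear transformers

The context consists of tokens $(x_i,y_i)\in\mathbb R^{d+1}$, $i\le n$, stacked as $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. The query $(x_t,0)$ is updated like the other tokens but is not attended to. Write

$$\Sigma=X^\top X,\qquad \alpha=X^\top y,\qquad\lambda=\|y\|^2,$$

$$G=\begin{pmatrix}\Sigma&\alpha\\ \alpha^\top&\lambda\end{pmatrix},\qquad A(G)=\begin{pmatrix}\omega_{xx}\Sigma&\omega_{xy}\alpha\\ \omega_{yx}\alpha^\top&\omega_{yy}\lambda\end{pmatrix}.$$

A linear attention head $(P,Q)$ adds to each token its product with $PGQ$. In the diagonal model of Vladymyrov et al. (2024), these matrices sum to $A(G)$. After $l$ layers every token has therefore been multiplied by $T_l$, where

$$T_0=I,\qquad T_{l+1}=(I+A(G_l))T_l,\qquad G_l=T_lGT_l^\top .$$

The blocks of $G_l$ are $\Sigma_l,\alpha_l,\lambda_l$. As in their Theorem 4.1, we write

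$$T_l=\begin{pmatrix}M_l&u_l\\-w_l^\top&a_l\end{pmatrix},\qquad r_l=T_l^\top e=(-w_l,a_l),$$

where $e$ is the last basis vector. The labels at layer $l$ are $a_ly-Xw_l$, so the *implicit model* is $w_l/a_l$. The *prediction* is minus the label of the query, namely $\langle w_l,x_t\rangle$.

Our networks are *looped*, meaning that all layers share their weights. The main example is the **momentum layer** with parameters $\eta,k>0$:

$$x\leftarrow x-\frac{\eta}{k}\,y\,\alpha_l,\qquad y\leftarrow y-\eta\langle\alpha_l,x\rangle. \tag{1}$$

The two updates are simultaneous. The layer uses two heads and costs $O(nd)$ operations.

### 2.2 Noisy regression model

For the statistical results, $X$ is any fixed matrix and $y=Xw_\tau+\xi$. Here $w_\tau\sim N(0,I)$ and $\xi\sim N(0,\sigma^2I)$ are independent, and $\sigma>0$ is unknown. Let

$$w^*_\theta=(\Sigma+\theta I)^{-1}\alpha\quad(\theta>0),\qquad w^*_0=X^+y .$$

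An oracle that knows $\sigma$ uses the posterior mean $w^*_{\sigma^2}$. For an independent query $x_t\sim N(0,I)$, the risk of an estimate $w$ given the context exceeds the oracle's by $\|w-w^*_{\sigma^2}\|^2$. We call this the *adjusted loss*. Its mean is the metric used by Vladymyrov et al. (2024).

### 2.3 The Fay–Herriot estimator

Put $K=XX^\top$. The Woodbury identity gives

$$\chi(\theta):=y^\top(K+\theta I)^{-1}y=\frac{\lambda-\langle\alpha,w^*_\theta\rangle}{\theta}=\|w_\theta^*\|^2+\frac{\|y-Xw^*_\theta\|^2}{\theta}. \tag{2}$$

For $y\ne0$ this function decreases strictly to zero. If $\chi(0^+)>k$, let $\hat\theta$ be the root of $\chi(\theta)=k$. If $\chi(0^+)<k$, then $y=Xw^*_0$ and we set $\hat\theta=0$. We exclude the borderline case $\chi(0^+)=k$ throughout.

In both cases $\hat w:=w^*_{\hat\theta}$ satisfies $\|\hat w\|^2<k$. Define

$$\gamma=\big(1-\|\hat w\|^2/k\big)^{-1/2},\qquad \|z\|_*^2=z^\top(\Sigma+\hat\theta I)z .$$

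Under the noisy regression model, $\chi(\sigma^2)$ is chi-squared with $n$ degrees of freedom. This makes $k=n$ the natural choice.

## 3 Related work

**Mixed noise levels.** The closest work is Vladymyrov et al. (2024). Their adaptation theorem (Theorem 5.2 there) uses $\omega_{yy}$ and covers two noise levels on an isotropic design as $n\to\infty$. Bai et al. (2023) select from a finite set $\mathcal S$ of noise levels by in-context validation. They use ReLU attention, MLPs and auxiliary coordinates, and obtain expected excess risk $O((\log|\mathcal S|/n)^{1/3})$ under the prior $N(0,I/d)$.

In that normalization our high-probability bound is $O(1/n+d^2/n^2)$ for the prediction. It is $O(1/n)$ for the implicit model, at greater depth when $d\gg\sqrt n$. Both bounds cover a continuum of noise levels and non-isotropic designs.

**Looped and deep linear attention.** Gatmiry et al. (2024) and Chen et al. (2026) analyze looped models whose predictions are linear in the labels. Gai et al. (2026) represent arbitrary Gram polynomials using auxiliary feature blocks. Castin et al. (2025) and Stein et al. (2026) study continuous-depth attention, including covariance dynamics and finite-time blow-up. To our knowledge, the limit of (1) has not been identified before.

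**Variance estimation.** The equation $\chi(\theta)=n$ goes back to Fay and Herriot (1979) and Paule and Mandel (1982). In inverse problems it is called the $\chi^2$ principle (Mead and Renaut, 2009). Datta et al. (2005) study the error of the resulting predictor. Our analysis of $\hat w$ itself uses standard tools. The new point is that attention computes it.

**Eigenvector flows.** Our closed form is an indefinite-metric relative of the flows of Oja (1982) and Brockett (1991). Hyperbolic rotations appear in the eigenvalue method of Veselić (1993). Lemma 4.2 parallels the eigenvector description of total least squares (Golub and Van Loan, 1980).

## 4 Looped linear transformers solve the Fay–Herriot equation

With many layers and small weights, a looped network follows the equation

$$\dot T=A(TGT^\top)\,T,\qquad T(0)=I. \tag{3}$$

Consider the weights

$$\omega_{xx}=-p,\qquad\omega_{xy}=\frac{p-\eta}{k},\qquad\omega_{yx}=-(p+\eta),\qquad\omega_{yy}=\frac pk, \tag{4}$$

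where $k>0$, $p,\eta\ge0$ and $p+\eta>0$. They fill a piece of a hypersurface in the four-dimensional weight space. The momentum layer is the case $p=0$. Define

$$J=\operatorname{diag}(-I_d,\,k),\qquad B=J^{-1}G .$$

**Theorem 4.1.** *Let the weights be as in (4). Put $t^*=1/(2p\hat\theta)$, with $t^*=\infty$ if $p\hat\theta=0$. The solution of (3) exists on $[0,t^*)$ and satisfies*

$$T(t)\,(J-2ptG)\,T(t)^\top=J. \tag{5}$$

*Its last row $r(t)=(-w(t),a(t))$ is the positive multiple of*

$$\tilde r(t)=\begin{cases}(I-2ptB)^{-(p+\eta)/(2p)}\,e,&p>0,\\ \exp(\eta tB)\,e,&p=0,\end{cases}$$

*for which $r^\top(J-2ptG)r=k$. As $t\to t^*$, the implicit model $w(t)/a(t)$ converges to $\hat w$. If $p=0$, then moreover*

$$w(t)\to\gamma\hat w,\qquad a(t)\to\gamma,\qquad\lambda(t)/k\to\hat\theta .$$

The theorem needs no distributional assumption and no relation between $n$ and $d$. Its last limit shows where the network keeps its noise estimate: for $k=n$, it is the mean square of the transformed labels.

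The next lemma explains why ridge regression appears.

**Lemma 4.2.** *For all $w\in\mathbb R^d$ and $a\in\mathbb R$,*

$$\|ay-Xw\|^2=\hat\theta\,\big(ka^2-\|w\|^2\big)+\|w-a\hat w\|_*^2. \tag{6}$$

*The matrix $B$ is diagonalizable. It has eigenvalue $\hat\theta$ with eigenvector $v=(-\hat w,1)$, and its other eigenvalues lie in $[-\|\Sigma\|,0]$.*

For $p=0$, equation (5) says that the network applies a Lorentz transformation to its tokens. The pair $(w,a)$ then stays on the hyperboloid $ka^2-\|w\|^2=k$, where it follows the gradient flow of $\|ay-Xw\|^2$ in the hyperbolic metric. On this hyperboloid the first term on the right of (6) is constant, so what remains is the distance to a ridge solution. Setting $a=1$ in (6) gives the objective stated in the introduction.

As a check, take $d=k=\Sigma=\alpha=1$ and $\lambda=3/2$. Least squares gives $1$, while $\hat\theta=1$ and $\hat w=1/2$. The flow is a hyperbolic rotation that stops when $\alpha(t)=0$. This happens at the angle $\varphi$ with $\tanh 2\varphi=2\alpha/(\Sigma+\lambda)=4/5$. Hence $w/a=\tanh\varphi=1/2$, as predicted.

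The family also shows what happens without momentum. If $p=\eta$, then $\omega_{xy}=0$ and $\tilde r$ is proportional to $(-w^*_{1/(2pt)},1)$. The network moves along the ridge path at a speed that ignores the data, and it blows up when the penalty reaches $\hat\theta$. In fact $a(t)\to\infty$ whenever $p\hat\theta>0$. Within (4), only the momentum layer comes to rest at a positive noise estimate.

## 5 Power of one repeated layer

### 5.1 Finite steps

Actual layers do not conserve $J$ exactly. However, the total defect stays small no matter how many layers are applied.

**Theorem 5.1.** *For each $\rho\in(0,1)$ there are $c,C>0$, depending only on $\rho$, with the following property. Suppose that the nonzero eigenvalues of $\Sigma$ lie in $[\mu,\nu]$, where $\mu\ge0$ and $\mu+\hat\theta>0$. Suppose also that*

$$\|\hat w\|^2\le\rho k,\qquad\eta(\nu+\lambda/k)\le h\le c .$$

*After any number $L$ of momentum layers, $1/2\le a_L\le C$ and*

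$$\|w_L-\gamma\hat w\|+\Big\|\frac{w_L}{a_L}-\hat w\Big\|\le C\varepsilon_L\|\hat w\|,$$

*where*

$$\varepsilon_L=\sqrt{\frac{\nu+\hat\theta}{\mu+\hat\theta}}\;e^{-c\eta(\mu+\hat\theta)L}+h\,\frac{\|\hat w\|^2}{k}.$$

*The same inequality, with the same $\varepsilon_L$, holds in the norm $\|\cdot\|_*$.*

The rate is governed by the regularized curvature $\mu+\hat\theta$, although no weight encodes $\hat\theta$.

The other edge of the family, $\eta=0$, is the single head $P=I$, $Q=pJ^{-1}$. Its implicit model has no discretization bias at all.

**Theorem 5.2.** *Let $\eta=0$, $p\|\Sigma\|\le1$ and $\hat\theta>0$. Define $m_0=1$ and $m_{l+1}=m_l(1+p\hat\theta m_l^2)$. Then for every $L\ge1$,*

$$\Big\|\frac{w_L}{a_L}-\hat w\Big\|\le\frac{\|\hat w\|}{m_L-1}.$$

This bound eventually decreases cubically. Here $a_L$ diverges, so the prediction is useful only after division by $a_L$.

### 5.2 Understanding $\omega_{xy}$: noise estimation

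We now return to the noisy regression model. Define

$$D=\operatorname{tr}\big[\Sigma(\Sigma+\sigma^2I)^{-1}\big],\qquad V=\sigma^4\operatorname{tr}\big[\Sigma(\Sigma+\sigma^2I)^{-3}\big],\qquad \mathrm{SNR}=\frac{\operatorname{tr}\Sigma}{n\sigma^2}.$$

Here $D$ is the effective dimension, and $V\le D$ measures how sensitive the oracle is to the noise level.

**Theorem 5.3.** *For each $\rho\in(0,1)$ there are $c,C>0$, depending only on $\rho$, with the following property. Fix $0\le\mu\le\nu$ and $0\le\sigma_{\min}\le\sigma_{\max}$ such that $\kappa=(\nu+\sigma_{\max}^2)/(\mu+\sigma_{\min}^2)$ is finite. For $0<h\le c$, run the momentum layer with*

$$k=n,\qquad\eta=\frac{h}{\nu+\sigma^2_{\max}},\qquad L\ge\frac{C\kappa}{h}\log\frac{n\kappa}{h}.$$

*Let $\delta\in(0,1)$, $\iota=\log(5/\delta)$ and $n\ge C\iota$. Take any design for which the nonzero eigenvalues of $\Sigma$ lie in $[\mu,\nu]$, and any positive $\sigma\in[\sigma_{\min},\sigma_{\max}]$ with $1\le D\le\rho n$. With probability at least $1-\delta$,*

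$$\|w_L-w^*_{\sigma^2}\|^2\le C\iota^3\Big(\frac Vn+\frac{D^3}{n^2}\Big), \tag{7}$$

$$\Big\|\frac{w_L}{a_L}-w^*_{\sigma^2}\Big\|^2\le C\iota^3\Big(\frac Vn+\frac{h^2D^3}{n^2}\Big), \tag{8}$$

$$\frac1n\|X(w_L-w^*_{\sigma^2})\|^2\le C\iota^3\,\frac{1+\mathrm{SNR}\cdot D}{n}\cdot\frac{\sigma^2D}{n}. \tag{9}$$

The last factor in (9) is the oracle's risk for queries with covariance $\Sigma/n$. So when $D/n\to0$ and the SNR is bounded, the unmodified prediction has $1+o(1)$ times the oracle's risk. This includes designs of rank $n$, where least squares leaves no residual from which to estimate the noise.

The term $V/n$ is unavoidable, and GD++ misses it by a factor of $n$.

**Proposition 5.4.** *Fix any design and any $\sigma>0$.*

1. *For every estimator, there is a variance in $\{\sigma^2,\ \sigma^2(1+\frac1{10\sqrt n})\}$ at which its adjusted loss is at least $V/(3200n)$ with probability at least $1/48$.*
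2. *Every estimator that is linear in $y$ has expected adjusted loss at least $V/16$ at one of the variances $\sigma^2$ and $2\sigma^2$. This includes GD++ ($\omega_{xy}=\omega_{yy}=0$) with any depth and untied weights.*

Consider a standard Gaussian design with $n\ge2d$ and $d$ larger than a constant. With probability $1-e^{-\Omega(n)}$, all eigenvalues of $\Sigma$ are of order $n$ (Davidson and Szarek, 2001). For the range $0<\sigma^2\le2n$ we then have $\kappa=O(1)$ and $D\asymp d$, and $V\asymp d$ at $\sigma^2=n$. This gives the example in the introduction.

### 5.3 Understanding $a_l$: the Lorentz factor

The term $D^3/n^2$ in (7) comes from the factor $\gamma$, and it matters when $D$ is comparable to $n$. Dividing by $a_L$ removes this factor. A slightly larger linear transformer can do the division itself.

**Proposition 5.5.** *Fix $\rho$, $\epsilon\in(0,1/4)$ and a network of $L$ momentum layers. Add one coordinate, equal to zero on the data and the query, and add one fixed context token. With $O_\rho(1+\log\log\frac1\epsilon)$ further non-diagonal linear attention layers, the prediction becomes $\langle w',x_t\rangle$, where*

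$$\|w'-w_L/a_L\|\le\epsilon\sqrt k$$

*on every input satisfying the hypotheses of Theorem 5.1.*

Together with (8) for small $h$, this attains the optimal order $V/n$ on every design with $1\le D\le\rho n$.

## 6 Conclusions

The momentum-like weight of a diagonal linear transformer changes the problem that the network solves. It turns gradient descent into a flow on a hyperboloid, whose resting point is empirical Bayes ridge regression up to an explicit scale. Two tied weights are then enough to adapt to unknown noise.

The results have several limitations. We analyze specified looped weights, and we do not show that training finds them or that the untied models of Vladymyrov et al. (2024) use them. The statistical upper bounds hold with high probability rather than in expectation, and they assume that the scale of the prior is known. The depth in Theorem 5.3 is roughly linear in the regularized condition number. Weights outside the family (4) remain to be understood.

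## Appendix A. Proofs from Sections 4 and 5

Every layer preserves $\operatorname{range}(\Sigma)\oplus\mathbb R$ and acts as the identity on its orthogonal complement. In A.1–A.4 we restrict to this subspace, so we may assume $\Sigma\succ0$. We write $\theta=\hat\theta$ and

$$v=(-\hat w,1),\qquad E=\begin{pmatrix}I&\hat w\end{pmatrix},\qquad F=G-\theta J .$$

Note that $E(-w,a)=a\hat w-w$. In particular, $Ev=0$.

### A.1 Proof of Lemma 4.2

We have $(\Sigma+\theta I)\hat w=\alpha$ and $\lambda-k\theta=\langle\alpha,\hat w\rangle$. The second identity follows from (2) if $\theta>0$, and from $y=X\hat w$ if $\theta=0$. Comparing blocks gives

$$F=E^\top(\Sigma+\theta I)E. \tag{10}$$

Evaluating this form at $(-w,a)$ proves (6). It also shows that $F\succeq0$ and $\ker F=\mathbb Rv$. Hence the $\theta$-eigenspace of $B$ is $\mathbb Rv$.

Let $\mathcal V=\{\psi:v^\top J\psi=0\}$. The form $J$ has exactly one positive direction, and $v^\top Jv=k/\gamma^2>0$. So $-J$ is an inner product on $\mathcal V$.

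Since $JB$ is symmetric, $B$ preserves $\mathcal V$ and is self-adjoint for this inner product. Its eigenvalues on $\mathcal V$ have the form $\psi^\top G\psi/\psi^\top J\psi\le0$. They differ from $\theta$, so they are strictly below $\theta$.

Finally, put $Z=(X\ \ y)$. The nonzero eigenvalues of $B=J^{-1}Z^\top Z$ are those of $ZJ^{-1}Z^\top=yy^\top/k-K$, and so they are at least $-\|\Sigma\|$. ∎

Since $v^\top Je=k$, we also obtain the decomposition

$$e=\gamma^2v+e',\qquad e'\in\mathcal V,\qquad -e'^\top Je'=k(\gamma^2-1)=\gamma^2\|\hat w\|^2. \tag{11}$$

### A.2 Proof of Theorem 4.1

Work first on the part of $[0,t^*)$ where the solution exists. There $T$ is invertible, since it solves a linear equation with continuous coefficients. Put $G(t)=TGT^\top$ and $A=A(G(t))$. By (4),

$$AJ=\begin{pmatrix}p\,\Sigma(t)&(p-\eta)\alpha(t)\\(p+\eta)\alpha(t)^\top&p\,\lambda(t)\end{pmatrix},\qquad\text{so}\qquad AJ+JA^\top=2p\,G(t).$$

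Therefore $\frac{d}{dt}\big(T^{-1}JT^{-\top}\big)=-2pG$, which proves (5). Inverting gives

$$T^\top J^{-1}T=(J-2ptG)^{-1}.$$

The last row of $A$ is $A^\top e=(p+\eta)J^{-1}G(t)e-(\eta\lambda(t)/k)\,e$. Hence $r=T^\top e$ satisfies

$$\dot r=(p+\eta)(I-2ptB)^{-1}B\,r-\frac{\eta\lambda(t)}k\,r .$$

By Lemma 4.2, the eigenvalues of $I-2ptB$ are positive for $t<t^*$. The vector $\tilde r$ solves the same equation without the last term. Thus

$$r(t)=\exp\Big(-\frac\eta k\int_0^t\lambda(s)\,ds\Big)\,\tilde r(t).$$

The last diagonal entry of (5) gives the stated normalization.

Next we rule out blow-up before $t^*$. Since $\|r\|\le\|\tilde r\|$, the quantity $\lambda(t)=r^\top Gr$ is bounded on compact subintervals of $[0,t^*)$. So is

$$\operatorname{tr}\Sigma(t)=\lambda(t)/k-\operatorname{tr}\big[J^{-1}G(t)\big]=\lambda(t)/k-\operatorname{tr}\big[(I-2ptB)^{-1}B\big].$$

As $G(t)\succeq0$, these two bounds control $G(t)$ and $A$. Grönwall's inequality then bounds $T$, so the solution extends to all of $[0,t^*)$.

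For the limit, write $\tilde r(t)=\phi_t(B)e$. For every eigenvalue $b$ of $B$ on $\mathcal V$, the ratio $\phi_t(b)/\phi_t(\theta)$ equals

$$\Big(\frac{1-2pt\theta}{1-2ptb}\Big)^{(p+\eta)/(2p)}\quad(p>0),\qquad e^{\eta t(b-\theta)}\quad(p=0).$$

It tends to zero as $t\to t^*$, because $b<\theta$. By (11), $\tilde r/\phi_t(\theta)\to\gamma^2v$. So $a$ is eventually positive, and $r/a\to v$.

If $p=0$, the normalization $r^\top Jr=k$ gives $a\to\gamma$. Then $\lambda(t)\to\gamma^2v^\top Gv=k\theta$. If $p\theta>0$, then $k/a^2\to v^\top(J-2pt^*G)v=0$, so $a\to\infty$, as claimed in Section 4. ∎

### A.3 Proof of Theorem 5.1

Replacing $y$ by $y/\sqrt k$ reduces to the case $k=1$. This divides $w_l$ and $\hat w$ by $\sqrt k$, and it leaves $a_l$ and $\theta$ unchanged. Put $b=\|\hat w\|\le\sqrt\rho$. All constants below depend only on $\rho$, and we assume $h\le1/4$.

With $g_l=\eta\alpha_l$, one layer multiplies the tokens by

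$$U_l=\begin{pmatrix}I&-g_l\\-g_l^\top&1\end{pmatrix},\qquad\text{and}\qquad U_lJU_l^\top=J+N_l,\quad N_l=\operatorname{diag}\big(g_lg_l^\top,\,-\|g_l\|^2\big).$$

**Step 1: the layers dissipate.** Direct multiplication gives

$$\begin{aligned}
\Sigma_{l+1}&=\Sigma_l-\eta(2-\eta\lambda_l)\,\alpha_l\alpha_l^\top,\\
\lambda_{l+1}&=\lambda_l-2\eta\|\alpha_l\|^2+\eta^2\alpha_l^\top\Sigma_l\alpha_l,\\
\alpha_{l+1}&=\big[(1-\eta\lambda_l+\eta^2\|\alpha_l\|^2)I-\eta\Sigma_l\big]\alpha_l .
\end{aligned} \tag{12}$$

By induction, $\Sigma_l\preceq\nu I$ and $\lambda_{l+1}\le\lambda_l-\eta\|\alpha_l\|^2$. Also $\|\alpha_l\|^2\le\nu\lambda_l$, so $\|g_l\|\le h/2$ and $\|U_l^{\pm1}\|\le2$.

Define the accumulated defect

$$\Delta_l:=T_lJT_l^\top-J=\sum_{j<l}\big(T_lT_{j+1}^{-1}\big)N_j\big(T_lT_{j+1}^{-1}\big)^\top, \tag{13}$$

with blocks $\Delta^{xx}_l,\Delta^{xy}_l,\Delta^{yy}_l$. The matrix

$$F_l:=T_lFT_l^\top=G_l-\theta(J+\Delta_l)$$

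is positive semidefinite, so $\lambda_l\ge\theta(1-\|\Delta_l\|)$. Moreover, $0\le\lambda-\theta=\|\hat w\|_*^2\le(\nu+\theta)b^2$. Hence

$$S_l:=\sum_{j<l}\|g_j\|^2\le\eta(\lambda-\lambda_l)\le hb^2+h\|\Delta_l\|. \tag{14}$$

**Step 2: the defect stays small.** Write $v_l:=T_l^{-\top}v=(-z_l,q_l)$, so that $z_0=\hat w$ and $q_0=1$. From $v_l=U_lv_{l+1}$ we get

$$z_{l+1}=z_l-q_{l+1}g_l,\qquad q_{l+1}=\frac{q_l-\langle g_l,z_l\rangle}{1-\|g_l\|^2}. \tag{15}$$

Let $H_l=\Sigma_l+\theta(I-\Delta^{xx}_l)$ be the upper left block of $F_l$. Since $F_lv_l=0$,

$$H_lz_l=q_l\big(\alpha_l-\theta\Delta_l^{xy}\big). \tag{16}$$

We also have

$$T_lJv=(J+\Delta_l)v_l,\qquad v_l^\top(J+\Delta_l)v_l=1-b^2. \tag{17}$$

Put $\delta_0=(1-\rho)/8$. We prove by induction that

$$\|\Delta_l\|\le\delta_0b^2,\qquad\|z_l\|\le b,\qquad q_l>0. \tag{18}$$

This holds at $l=0$. Assume that it holds up to $l$.

*Bounds on $q$.* By (17),

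$$\big|q_l^2-\|z_l\|^2-(1-b^2)\big|\le\delta_0\big(q_l^2+\|z_l\|^2\big).$$

This first gives $q_l^2\le(1+\delta_0)/(1-\delta_0)\le2$. It then gives $q_l^2-\|z_l\|^2\ge(1-\rho)/2$. In particular $\|z_l\|\le q_l$, so (15) yields $q_{l+1}/q_l\in[1/2,2]$.

*Bound on $z$.* With $\eta_l=\eta q_{l+1}/q_l$, equations (15) and (16) give

$$z_{l+1}=(I-\eta_lH_l)z_l-\eta_l\theta q_l\Delta^{xy}_l. \tag{19}$$

Here $H_l\succeq(\theta/2)I$ and $\eta_lH_l\preceq4hI\preceq I$. Therefore

$$\|z_{l+1}\|\le(1-\eta_l\theta/2)\,b+2\eta_l\theta\delta_0b^2\le b .$$

*Bound on $\Delta$.* Consider

$$W=2\gamma^2(Jv)(Jv)^\top-J=\begin{pmatrix}I+2\gamma^2\hat w\hat w^\top&2\gamma^2\hat w\\2\gamma^2\hat w^\top&2\gamma^2-1\end{pmatrix}.$$

Its eigenvalues belong to $\{1,\frac{1+b}{1-b},\frac{1-b}{1+b}\}$, so $W\succeq cI$. For $j\le l$, equation (17) gives

$$T_jWT_j^\top=2\gamma^2(J+\Delta_j)v_jv_j^\top(J+\Delta_j)-(J+\Delta_j).$$

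The right side is bounded, so $\|T_j\|\le C$. The formula

$$T_j^{-1}=JT_j^\top(J+\Delta_j)^{-1} \tag{20}$$

then gives $\|T_j^{-1}\|\le C$. Consequently $\|T_{l+1}^{\pm1}\|\le2C$.

By (13), $\|\Delta_{l+1}\|\le C_1S_{l+1}$, where $C_1$ does not depend on $l$. Take $h\le\delta_0/(2C_1)$. Then (14) gives

$$S_{l+1}\le2hb^2,\qquad\|\Delta_{l+1}\|\le2C_1hb^2\le\delta_0b^2. \tag{21}$$

This completes the induction.

**Step 3: the off-diagonal defect is smaller.** The first block of the first identity in (17) reads $M_l\hat w+u_l=z_l+O(b^2)$. So $\|u_l\|\le Cb$. The first block of $T_l^\top v_l=v$ reads $M_l^\top z_l+q_lw_l=\hat w$. So $\|w_l\|\le Cb$.

Thus $T_l$ has off-diagonal blocks of size $O(b)$. By (20), the same holds for $T_j^{-1}$, and hence for $T_lT_{j+1}^{-1}$. Each $N_j$ is block diagonal, so (13) and (21) give

$$\|\Delta_l^{xy}\|\le CbS_l\le Chb^3. \tag{22}$$

**Step 4: contraction.** By (10),

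$$H_l=R_l(\Sigma+\theta I)R_l^\top,\qquad R_l=M_l+u_l\hat w^\top .$$

For $x\in\mathbb R^d$ we have $T_l^\top(x,0)=(R_l^\top x,0)+\langle u_l,x\rangle v$. Applying $T_l^{-\top}$ gives

$$(x,0)-\langle u_l,x\rangle v_l=T_l^{-\top}(R_l^\top x,0).$$

Since $q_l\ge c$, the last coordinate gives $|\langle u_l,x\rangle|\le C\|R_l^\top x\|$. The first block then gives $\|x\|\le C\|R_l^\top x\|$. Hence $H_l\succeq c(\mu+\theta)I$. Iterating (19) and using (22), we find

$$\|z_L\|\le e^{-c\eta(\mu+\theta)L}\,b+Chb^3. \tag{23}$$

Next, $\eta^2\|\alpha_l\|^2\le\eta\lambda_l/2$. So the matrix in the last line of (12) lies between $0$ and $I-\eta(\Sigma_l+\lambda_lI/2)$. Since $\lambda_l\ge\theta/2$, we also have $\Sigma_l+\lambda_lI/2\succeq H_l/8$. Therefore

$$\|\alpha_L\|\le e^{-c\eta(\mu+\theta)L}\|\alpha\|\le e^{-c\eta(\mu+\theta)L}\sqrt{\nu+\theta}\,\|\hat w\|_*. \tag{24}$$

**Step 5: the output.** Apply $E$ to $T_L^\top v_L=v$. This gives

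$$\psi:=w_L-a_L\hat w=-R_L^\top z_L/q_L .$$

By (18) and (23), $\|\psi\|\le C\min(1,\varepsilon_L)\,b$. By (16), (22) and (24),

$$\|\psi\|_*=\big\|H_L^{-1/2}(\alpha_L-\theta\Delta_L^{xy})\big\|\le C\,\frac{\|\alpha_L\|+\theta hb^3}{\sqrt{\mu+\theta}}\le C\varepsilon_L\|\hat w\|_*,$$

where we used $\sqrt\theta\,b\le\|\hat w\|_*$.

It remains to find $a_L$. The last diagonal entry of (13) gives

$$a_L^2-\|w_L\|^2=1+\Delta^{yy}_L .$$

So $|a_L|\ge\max(1/2,\|w_L\|)$. The last coordinate of the first identity in (17) gives $a_L-\langle w_L,\hat w\rangle\ge q_L-\delta_0\|v_L\|>0$. As $b<1$, this forces $a_L>0$.

Substituting $w_L=a_L\hat w+\psi$ and using (21), we get

$$a_L^2/\gamma^2=1+\Delta_L^{yy}+2a_L\langle\hat w,\psi\rangle+\|\psi\|^2=1+O(\varepsilon_L).$$

Thus $|a_L-\gamma|\le C\varepsilon_L$. The theorem follows in both norms from

$$w_L-\gamma\hat w=\psi+(a_L-\gamma)\hat w,\qquad w_L/a_L-\hat w=\psi/a_L .\qquad∎$$

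### A.4 Proof of Theorem 5.2

The layer multiplies the tokens by $I+pG_lJ^{-1}$. Define polynomials by

$$\pi_0=1,\qquad\pi_{l+1}(t)=\pi_l(t)\big(1+pt\,\pi_l(t)^2\big).$$

If $T_l=\pi_l(B^\top)$, then $G_lJ^{-1}=B^\top\pi_l(B^\top)^2$, because $BJ^{-1}=J^{-1}B^\top$. So by induction $T_l=\pi_l(B^\top)$ for all $l$.

We have $\pi_l(\theta)=m_l$. Since $p\|\Sigma\|\le1$, induction also gives $0\le\pi_l\le1$ on $[-\|\Sigma\|,0]$. By (11),

$$r_L=\gamma^2m_Lv+\psi,\qquad\psi=\pi_L(B)e'\in\mathcal V .$$

By Lemma 4.2, $\pi_L(B)$ is a self-adjoint contraction of $(\mathcal V,-J)$. Hence

$$-\psi^\top J\psi\le\gamma^2\|\hat w\|^2,\qquad a_L=\gamma^2m_L+\frac{e'^\top J\psi}{k}\ge\gamma^2(m_L-1)+1 .$$

Write $\psi=(\psi_x,\psi_y)$ and $\Pi=I-\hat w\hat w^\top/k$, so that $0\prec\Pi\preceq I$. Membership in $\mathcal V$ means that $\psi_y=-\langle\hat w,\psi_x\rangle/k$. Therefore

$$\|w_L-a_L\hat w\|^2=\|E\psi\|^2=\|\Pi\psi_x\|^2\le\psi_x^\top\Pi\psi_x=-\psi^\top J\psi\le\gamma^2\|\hat w\|^2 .$$

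Dividing by $a_L^2$ and using $\gamma\ge1$ finishes the proof. ∎

### A.5 Proof of Theorem 5.3

Let $s_1,\dots,s_n$ be the eigenvalues of $K$, and put $f_i=s_i/(s_i+\sigma^2)$. Then

$$D=\sum_if_i,\qquad V=\sum_if_i(1-f_i)^2 .$$

In an eigenbasis of $K$, the coordinates of $y$ are $\sqrt{s_i+\sigma^2}\,\zeta_i$, with independent standard normal $\zeta_i$. For $\theta=\sigma^2(1+u)$,

$$\chi(\theta)=\sum_i\frac{\zeta_i^2}{1+u(1-f_i)},\qquad (w^*_\theta)_i=\frac{\sqrt{f_i}\,\zeta_i}{1+u(1-f_i)}, \tag{25}$$

where the second formula is in the basis of right singular vectors of $X$.

Lemma 1 of Laurent and Massart (2000) states that, for weights $\beta_i\ge0$, each of the inequalities

$$-2\|\beta\|_2\sqrt\iota\ \le\ \sum_i\beta_i(\zeta_i^2-1)\ \le\ 2\|\beta\|_2\sqrt\iota+2\|\beta\|_\infty\iota$$

fails with probability at most $e^{-\iota}$. Apply both to $\beta_i=1$, and apply the upper one to the weights $f_i$, $f_i(1-f_i)^2$ and $s_i$. With probability at least $1-\delta$,

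$$\Big|\sum_i\zeta_i^2-n\Big|\le4\sqrt{n\iota},\qquad\sum_if_i\zeta_i^2\le D+4\sqrt{n\iota},$$

and $\sum_i\beta_i\zeta_i^2\le5\iota\sum_i\beta_i$ for each of the last three weight vectors. We work on this event.

**The estimator.** Since $n\ge C\iota$, we have $\sum_i(1-f_i)\zeta_i^2\ge(1-\rho)n/2$. For $|u|\le1/2$,

$$\chi(\sigma^2)-\chi(\sigma^2(1+u))=u\sum_i\frac{(1-f_i)\zeta_i^2}{1+u(1-f_i)},$$

and the sum is at least $(1-\rho)n/3$. The intermediate value theorem gives $\hat\theta=\sigma^2(1+\hat u)$ with $|\hat u|\le C\sqrt{\iota/n}\le1/2$.

From (25) and $s_i(1-f_i)=\sigma^2f_i$, we now obtain

$$\|\hat w-w^*_{\sigma^2}\|^2\le\frac{C\iota^2V}{n},\qquad\|X(\hat w-w^*_{\sigma^2})\|^2\le\frac{C\iota^2\sigma^2D}{n}, \tag{26}$$

$$\|\hat w\|^2\le\min\Big(\frac{1+\rho}2\,n,\ C\iota D\Big),\qquad\|\hat w\|_*^2\le2\sum_is_i\zeta_i^2\le C\iota\operatorname{tr}\Sigma. \tag{27}$$

**The network.** We have $\lambda\le2n(\nu+\sigma^2)$, so $\eta(\nu+\lambda/n)\le3h$. Theorem 5.1 therefore applies, with $(1+\rho)/2$ and $3h$ in place of $\rho$ and $h$.

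Moreover, $(\nu+\hat\theta)/(\mu+\hat\theta)\le3\kappa$ and $\eta(\mu+\hat\theta)\ge h/(2\kappa)$. The choice of $L$ thus makes the first term of $\varepsilon_L$ at most $h/n$. Using $D\ge1$ and (27), we get

$$\varepsilon_L\le Ch\iota D/n,\qquad\gamma-1\le C\iota D/n .$$

In both norms, it follows that

$$\|w_L-\hat w\|\le\frac{C\iota D}{n}\|\hat w\|,\qquad\Big\|\frac{w_L}{a_L}-\hat w\Big\|\le\frac{Ch\iota D}{n}\|\hat w\| .$$

Combining these with (26), (27) and $\|Xz\|\le\|z\|_*$ proves (7)–(9). ∎

### A.6 Proof of Proposition 5.4

We keep the notation of A.5.

**Part 1.** We use Le Cam's two-point method. Let $u=1/(10\sqrt n)$, and let $\mathbb P_0,\mathbb P_1$ be the laws of $y$ at the variances $\sigma^2$ and $\sigma^2(1+u)$. Then

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac12\sum_i\Big[u(1-f_i)-\log\big(1+u(1-f_i)\big)\Big]\le\frac{nu^2}4 .$$

By Pinsker's inequality, the total variation distance is less than $1/24$.

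Let $Y=\sum_if_i(1-f_i)^2\zeta_i^2$. Under $\mathbb P_0$ we have $\mathbb EY=V$ and $\mathbb EY^2\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P_0(Y\ge V/2)\ge1/12$. So the event $\{Y\ge V/2\}$ has mass at least $1/24$ under $\min(\mathbb P_0,\mathbb P_1)$.

On this event, (25) shows that the two oracles are at squared distance at least $u^2V/8$. Any estimate is then at squared distance at least $u^2V/32=V/(3200n)$ from one of them. The two failure probabilities therefore sum to at least $1/24$.

**Part 2.** Write the estimator as $\Lambda y$, and write $w^*_\theta=\Lambda_\theta y$. The expected adjusted loss at variance $\theta\in\{\sigma^2,2\sigma^2\}$ is

$$\|(\Lambda-\Lambda_\theta)(K+\theta I)^{1/2}\|_F^2\ \ge\ \|(\Lambda-\Lambda_\theta)(K+\sigma^2I)^{1/2}\|_F^2 .$$

The two losses thus sum to at least

$$\frac12\big\|(\Lambda_{\sigma^2}-\Lambda_{2\sigma^2})(K+\sigma^2I)^{1/2}\big\|_F^2=\frac12\sum_if_i\Big(\frac{1-f_i}{2-f_i}\Big)^2\ge\frac V8 .$$

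In GD++ the feature updates do not involve $y$, and the label updates are linear in $y$. So its prediction is linear in $y$. ∎

### A.7 Proof of Proposition 5.5

Call the new coordinate $o$. Add the context token $(x,y,o)=(0,\tau,1/\tau)$ for some $\tau>0$, and let the momentum layers ignore $o$. They then see the Gram matrix $G+\tau^2ee^\top$ and produce a last row $(-w,a)$.

This row is a polynomial in the Gram matrix, and the admissible matrices $G$ form a bounded set. By Theorem 5.1, a single small $\tau$ therefore ensures, on all admissible inputs,

$$a\in[1/4,\bar a],\qquad\|w/a\|\le C\sqrt k,\qquad\|w/a-w_L/a_L\|\le\epsilon\sqrt k/2,$$

where $\bar a$ depends only on $\rho$.

The label of the extra token is now $a\tau$, so $\sum_jo_jy_j=a$. The head $P=\beta e_ye_o^\top$, $Q=e_ye_y^\top$ multiplies every label by $1+\beta a$. It maps $a$ to $a(1+\beta a)$ and leaves $w/a$ unchanged.

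Apply such heads with $\beta_j=-2^{j-1}/\bar a$ for $j=0,\dots,m-1$. Let $a^{(j)}$ be the successive values of $a$, and put $t_j=2^ja^{(j)}/\bar a$. Then $1-t_{j+1}=(1-t_j)^2$, as in Newton's iteration for a reciprocal. Hence

$$0\le1-t_m\le\exp\big(-2^m/(4\bar a)\big).$$

Take $m$ large enough that $a_*:=\bar a/2^m\le1$. Apply one more head, with $\beta=(1-a_*)/a_*^2$. The final value of $a$ is

$$a_*t_m+(1-a_*)t_m^2\in[t_m^2,1],$$

and $w'$ is this number times $w/a$. So $m=O_\rho(1+\log\log\frac1\epsilon)$ gives $\|w'-w/a\|\le\epsilon\sqrt k/2$. ∎
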